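# The matrix-vector complexity of the slope of the Pareto curve

Claude

*Autonomous unpublished manuscript*

**Abstract.** Root-finding methods for sparse recovery use the slope of the Pareto curve of a gauge-constrained least-squares problem. Van den Berg and Friedlander bound the error in this slope by the square root of a duality gap. We ask whether any algorithm can do better, counting only products with the operator and its transpose and taking the worst case over all dimensions. For general gauges it cannot: normalized accuracy $\delta$ requires $\Theta(1/\delta)$ products. For the usual sparsifying gauges it can. The optimal count is $\Theta(\delta^{-1/2})$ for the 1-norm and, up to one factor $\log(1/\delta)$, it is $\delta^{-1/2}$ for sums of norms and $\delta^{-2/3}$ for the nuclear norm. In these three cases the slope is polynomially cheaper than the optimal residual. The upper bounds are deterministic, and the lower bounds allow randomization.

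**Key words.** basis pursuit, Pareto curve, Lagrange multiplier, group sparsity, nuclear norm, oracle complexity

**AMS subject classifications.** 65K05, 68Q17, 90C25, 90C60

## 1. Introduction

Many sparse recovery problems minimize a gauge $\kappa$ subject to a bound $\|Ax-b\|_2\le\sigma$ on the misfit. Van den Berg and Friedlander [2] solve them by applying Newton's method to $\phi(\tau)=\sigma$, where

$$\phi(\tau):=\min\{\|Ax-b\|_2 \mid \kappa(x)\le\tau\}$$

defines the Pareto curve. If the optimal residual $r$ is nonzero, then

$$\phi'(\tau)=-\kappa^\circ(A^Tr)/\|r\|_2, \tag{1.1}$$

where $\kappa^\circ$ is the polar gauge. The numerator is also the penalty parameter that converts the constrained problem to its Lagrangian form.

The error analysis in [2, Lemmas 3.2 and 3.3] bounds the error in $r$ by the square root of a duality gap, and passes that bound through (1.1). Each digit of the slope then costs two digits of the objective. The slope is only one number, however, and it may be obtainable without an accurate residual. We determine how much can be saved. The answer separates gauges whose optimization problems are equally hard.

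**1.1. The model.** We assume that $B:=\{x\mid\kappa(x)\le1\}$ is compact, and scale the problem so that

$$B\subseteq\mathbb B,\qquad \|A\|\le1,\qquad \tau=1.$$

Here $\mathbb B$ is the Euclidean unit ball, and $\|\cdot\|$ is the Euclidean norm of a vector or the spectral norm of an operator. We also assume $\phi(1)>0$. A *$\delta$-slope* is a number $\hat s$ with

$$|\hat s-\phi'(1)|\le\delta/\phi(1).$$

An algorithm knows $\kappa$ and $b$, and learns about $A\in\mathbb R^{m\times n}$ only through products $Ax$ and $A^Ty$ with vectors of its choice. We count these products. All other work is exact and free, including the solution of convex programs whose data are known. The number of rows $m$ is unrestricted. All constants, including those in $O(\cdot)$ and $\Omega(\cdot)$, are absolute.

**1.2. Gauges and results.** Identify $\mathbb R^n$ with the block-diagonal matrices having given rectangular blocks, under the trace inner product. A *block gauge* is the nuclear norm on this space, where any of the $1\times1$ blocks may also be restricted to be nonnegative.

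Scalar blocks give basis pursuit, with or without sign constraints. Blocks with one row give the sum of norms, a single block gives nuclear-norm minimization, and a mixture gives sparse and low-rank decomposition. Block weights of at least one can be absorbed into $A$ without increasing its norm, so our upper bounds cover them as well.

**Theorem 1.1.** *For $0<\delta\le1$, a deterministic algorithm computes a $\delta$-slope with*

- *(a) $O(1/\delta)$ products, for every gauge as in section 1.1;*
- *(b) $O(\sqrt{q/\delta})$ products, for a block gauge whose blocks have at most $q$ rows and $q$ columns;*
- *(c) $O(\min\{\sqrt{p/\delta},\delta^{-2/3}\}\log(2/\delta))$ products, for a block gauge whose blocks have shorter side at most $p$.*

**Theorem 1.2.** *There are constants $\delta_0,C_0>0$ such that the following holds for $\delta\le\delta_0$. A randomized algorithm that returns a $\delta$-slope with probability at least $2/3$ on every instance with $1\le\phi(1)\le2$ needs*

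- *(a) $\Omega(1/\delta)$ products, for $\kappa(x_0,x_1)=\sqrt2\max\{|x_0|,\|x_1\|\}$ on $\mathbb R\times\mathbb R^{n-1}$ with $n\ge C_0/\delta$;*
- *(b) $\Omega(\min\{\sqrt{p/\delta},\delta^{-2/3}\})$ products, for a block gauge with at least $C_0\delta^{-1/2}$ blocks whose shorter side is at least $p$;*
- *(c) $\Omega(\delta^{-2/3})$ products, for a block gauge with a block whose shorter side is at least $C_0\delta^{-1/3}$.*

Table 1.1 compares these counts with those for computing $\phi(1)^2$ or $r$ to within $\delta$.

| Gauge | Value | Slope | Residual |
|---|---|---|---|
| 1-norm, with or without sign constraints | $\delta^{-1/3}$ | $\delta^{-1/2}$ | $\delta^{-2/3}$ |
| Sum of norms | $\delta^{-1/2}$ | $\delta^{-1/2}$ † | $\delta^{-1}$ |
| Nuclear norm | $\delta^{-1/2}$ | $\delta^{-2/3}$ † | $\delta^{-1}$ |
| General gauge | $\delta^{-1/2}$ | $\delta^{-1}$ | $\delta^{-1}$ |

Table 1.1: *Optimal number of products, in the worst case over all dimensions. For entries marked †, the upper bound has an additional factor $\log(2/\delta)$. The other entries are sharp up to constants.*

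**1.3. Approach.** The polar of a block gauge is a largest singular value. The mean of the $j$ largest singular values has a Lipschitz constant that is smaller by a factor $\sqrt j$, and it can replace the polar whenever those values are clustered. We test for a cluster by solving a slightly perturbed subproblem. If the test succeeds, a coarse residual gives an accurate slope. If it fails, it confines the solution to a small part of $B$, and we repeat the test there with $j/2$.

For the lower bounds, we place a linear system in a face of $B$ in such a way that the slope reveals whether the system is nearly singular. The difficulty is governed by the dimension and width of the face and by its distance from the origin.

**1.4. Related work.** The closest result is Lemma 3.3 of [2]. Theorem 1.1(a) is essentially that lemma combined with an optimal first-order method, and we include it for comparison. For the Euclidean ball, Golub and von Matt [8] estimate the multiplier by quadrature. We know of no earlier matching bounds for the slope with sparsifying gauges. Aravkin et al. [1] show that root finding needs only affine minorants of the value function. Our slope lower bounds therefore do not transfer to the problem of finding the root.

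The outer columns of Table 1.1 are included for context. The Euclidean rates go back to Nemirovsky [12]. For matrix games over a simplex, Kornowski and Shamir [10] and Karmarkar et al. [9] identified the exponent $2/3$, and Wu and Fang [13] give randomized lower bounds. Loginov et al. [11] obtain an $N^{-3}$ rate, up to logarithms, for smooth minimization over the 1-norm ball, and extend it to other sets through the Gaussian width. Combined with [2], that rate gives the slope exponent $2/3$ for the 1-norm, where we obtain $1/2$.

Three of our tools have precedents. Like the method of [9], our subproblem solver charges unproductive steps to what they reveal about $A$. Localization by a dual estimate is the idea behind safe screening [7] and approximate complementarity [6]. The reduction to an unobserved random submatrix follows Braverman et al. [3]; see also [5].

**1.5. Outline.** Section 2 develops the subproblem solver, and section 3 gives the slope algorithm. Section 4 constructs the hard instances. In section 5 we apply these results to each gauge, which proves Theorems 1.1 and 1.2.

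## 2. Subproblems on a subspace

**2.1. The dual subproblem.** Call a subspace $U\subseteq\mathbb R^m$ *known* if it contains $b$ and $A^T$ has been applied to a basis of $U$. A *round at $x$* computes $Ax$, adds it to $U$, and applies $A^T$ to the new basis vector, if there is one. A round costs at most two products. With $P_U$ the orthogonal projector onto $U$, put

$$f(x)=\tfrac12\|b-Ax\|^2,\qquad f_U(x)=\tfrac12\|P_U(b-Ax)\|^2 .$$

The function $f_U$ is available without further products. For a compact convex set $C$, define

$$D_C(y)=b^Ty-\tfrac12\|y\|^2-\max_{x\in C}y^TAx,\qquad \operatorname{gap}(C,U)=\min_Cf-\min_Cf_U .$$

The minimax theorem gives $\min_Cf_U=\max_{y\in U}D_C(y)$. Hence the maximizer of $D_C$ over $U$ is suboptimal by exactly $\operatorname{gap}(C,U)$.

Write $D=D_B$. Its unique maximizer is $r$, and

$$D(r)-D(y)\ge\tfrac12\|y-r\|^2. \tag{2.1}$$

Uniqueness and Danskin's theorem show that (1.1) holds for all our gauges. With the convention $y/\|y\|=0$ for $y=0$, we also have

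$$\big\|\,y/\|y\|-r/\|r\|\,\big\|\le2\|y-r\|/\|r\|. \tag{2.2}$$

**2.2. Enlarging the subspace.** We need a solver that benefits from localization and has no dependence on $n$.

**Theorem 2.1.** *Let a subspace of $\mathbb R^n$ be identified isometrically with the block-diagonal matrices having given blocks of at most $q$ rows and $q$ columns, and let $N$ be its nuclear-norm unit ball. Suppose that a nonempty compact convex set satisfies*

$$C\subseteq F+R\,\mathbb B+W N,$$

*where the subspace $F$ and the numbers $R,W\ge0$ are given. For $\epsilon>0$, any known subspace can be enlarged so that $\operatorname{gap}(C,U)\le\epsilon^2$ in*

$$O\big(1+\dim F+R/\epsilon+(qW^2/\epsilon^2)^{1/3}\big)$$

*rounds.*

*Proof.* Begin with rounds at a basis of $F$. Afterwards $f-f_U\le\frac12(R+W)^2$ on $C$, so we may assume $R+W>0$. For $K=1,2,4,\dots$, let

$$\epsilon_K=R/K+W\sqrt q/K^{3/2}.$$

We describe a phase of $O(K)$ rounds that reduces a gap of at most $160\epsilon_K^2$ to at most $20\epsilon_K^2$. Because $\epsilon_1\ge R+W$ and $\epsilon_K^2\le8\epsilon_{2K}^2$, the phases can be run in succession until $20\epsilon_K^2\le\epsilon^2$. This gives the stated count.

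*The model problem.* Set $\theta=\epsilon_K\sqrt K$, $\beta=\theta\sqrt q$, and $\mu=1/(3K^2)$. Let $M$ range over symmetric block-diagonal matrices with one block of order $p_i+q_i$ for each $p_i\times q_i$ block of $N$. Let $X(M)$ collect the upper-right $p_i\times q_i$ corners. Define the compact convex set

$$\Xi=\{(x,z,M)\mid x\in C,\ \|z\|\le R,\ M\succeq0,\ \operatorname{tr}M\le2W,\ x-z-X(M)\in F\}.$$

Every $x\in C$ occurs in $\Xi$, because a unit dyad $uv^T$ is the corner of $(u;v)(u;v)^T$, which has trace 2.

We maintain a block-diagonal orthogonal projector $Q$, which equals $I$ at the start of the phase. Let

$$\rho_Q(M)=\min\{\langle S,M\rangle+\tfrac12\|\beta Q-S\|_F^2\mid S=QSQ\succeq0\}. \tag{2.3}$$

This function is concave and differentiable. Its gradient is the minimizer, which is the positive part of $\beta Q-QMQ$. For $M\succeq0$, an eigenvalue $t$ of $QMQ$ contributes $\beta t-t^2/2$ to $\rho_Q(M)$ if $t\le\beta$, and $\beta^2/2$ otherwise. Thus $0\le\rho_Q\le2\beta W$ on $\Xi$. Since $QMQ$ and $M^{1/2}QM^{1/2}$ have the same eigenvalues, shrinking $Q$ cannot increase $\rho_Q$.

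Each step minimizes

$$J(x,z,M)=f_U(x)+\mu\big(\tfrac12\|z\|^2+2\beta W-\rho_Q(M)\big)$$

over $\Xi$. Both $R^2$ and $\beta W$ are at most $K\theta^2$, so $f_U\le J\le f_U+\epsilon_K^2$. The function $J$ never decreases as $U$ grows and $Q$ shrinks. Its minimum $J^*$ can therefore rise by at most $161\epsilon_K^2$ during the phase.

Let $(x^0,z^0,M^0)$ be the current minimizer, and put $S^0=\nabla\rho_Q(M^0)$. Let

$$\ell(M)=\langle S^0,M\rangle+\tfrac12\|\beta Q-S^0\|_F^2\ge\rho_Q(M)$$

be the tangent to $\rho_Q$ at $M^0$. First-order optimality gives, on $\Xi$,

$$J\ge J^*+\tfrac12\|P_UA(x-x^0)\|^2+\mu\big(\tfrac12\|z-z^0\|^2+\ell(M)-\rho_Q(M)\big). \tag{2.4}$$

There are two kinds of step.

*Case 1: $QM^0Q$ has an eigenvalue of at least $\beta/2$.* Choose a corresponding unit eigenvector $w=(u;v)$ within one block. Perform rounds at the matrices $ue_l^T$ and $e_lv^T$ of that block, of which there are at most $2q$. Replace $Q$ by $Q'=Q-ww^T$.

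We have $S^0w=sw$ with $0\le s\le\beta/2$. Using $S^0-sww^T$ in (2.3) gives $\rho_{Q'}\le\ell-\beta^2/8$ on $\Xi$. By (2.4), $J^*$ rises by at least $\mu\beta^2/8=q\epsilon_K^2/(24K)$.

*Case 2: there is no such eigenvalue.* Perform a round at $x^0$. Write $b-Ax^0=y+v$, where $y\in U$ and $v\perp U$ for the subspace before the round. Call the step *short* if $\|v\|\le\theta$.

Suppose that the step is not short, and put $a=A^Tv/\|v\|$. Then $\|a\|\le1$, and $a$ is orthogonal to all points at which earlier rounds were performed. Let $\hat a$ be the symmetric block-diagonal matrix with $\langle\hat a,M\rangle=a^TX(M)$. It follows that $a\perp F$, that $\hat a=Q\hat aQ$, and that $\|\hat a\|_F^2\le\frac12$.

In this case $S^0=\beta Q-QM^0Q\succeq\frac\beta2Q$. Hence $S^0-s\hat a$ is admissible in (2.3) for $s=\theta/3$, which gives

$$\ell(M)-\rho_Q(M)\ge s\langle\hat a,M-M^0\rangle-s^2/4 .$$

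Also $\frac12\|z-z^0\|^2\ge s\,a^T(z-z^0)-s^2/2$. With $\zeta=a^T(x-x^0)$, the expression multiplying $\mu$ in (2.4) is therefore at least $\theta\zeta/3-\theta^2/12$. This is at least $\theta^2/12$ where $\zeta\ge\theta/2$. Where $\zeta<\theta/2$, the round increases $f_U(x)$ by $\frac12(\|v\|-\zeta)^2\ge\theta^2/8$. Thus $J^*$ rises by at least $\mu\theta^2/12=\epsilon_K^2/(36K)$.

*The end of the phase.* Stop after $K$ short steps. Every other step raises $J^*$ by at least $\epsilon_K^2/(48K)$ per round, so the phase uses $O(K)$ rounds.

Index the quantities at the short steps by $i=1,\dots,K$, and let bars denote averages. The $v_i$ are orthogonal to each other and to $y_1$. Hence $\|\bar v\|\le\epsilon_K$ and $\bar v\perp y_1$. The decomposition

$$y_i-y_1=P_{U_1}A(x_1-x_i)+(P_{U_i}-P_{U_1})(b-Ax_i)$$

is orthogonal. Half the squared norm of its last term equals $f_{U_i}(x_i)-f_{U_1}(x_i)$. Applying (2.4) at the first short step therefore gives

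$$\tfrac12\|y_i-y_1\|^2\le J_i^*-J_1^*\le161\epsilon_K^2 ,$$

so $\|\bar y-y_1\|\le18\epsilon_K$. For the final subspace $U$ we also have $\frac12\|y_i\|^2\le J_i^*\le\min_Cf_U+\epsilon_K^2$. Consequently

$$f(\bar x)=\tfrac12\|\bar y\|^2+(\bar y-y_1)^T\bar v+\tfrac12\|\bar v\|^2\le\min_Cf_U+20\epsilon_K^2 .$$

Since $\bar x\in C$, this is the required bound on the gap. ∎

## 3. Accuracy of the slope

In this section $\kappa$ is a block gauge.

**3.1. An averaged polar.** Let $s_1(g)\ge s_2(g)\ge\cdots$ be the singular values of $g$, padded with zeros. A sign-constrained block $g_i$ contributes $\max\{g_i,0\}$ to this list. Define

$$\kappa_j^\circ(g)=\frac1j\sum_{i\le j}s_i(g),\qquad \Delta_j(y)=\kappa^\circ(A^Ty)-\kappa_j^\circ(A^Ty)\ge0 .$$

Then $\kappa^\circ_1=\kappa^\circ$, and $\kappa_j^\circ$ is the support function of $Z_j=\{x\in B\mid s_1(x)\le1/j\}$. Because $Z_j\subseteq j^{-1/2}\mathbb B$, the function $\kappa_j^\circ$ is $j^{-1/2}$-Lipschitz.

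Choose $\gamma\in(\delta/12,\delta/6]$ so that $1/\gamma$ is a power of two. For each power of two $j\le1/\gamma$, put

$$B_j=(1-j\gamma)B+j\gamma Z_j .$$

These sets satisfy $B_j\subseteq B_{j/2}\subseteq B$ for $j\ge2$, and their dual objectives are $D_{B_j}=D+j\gamma\Delta_j$. We consider points $y$ with

$$D_{B_j}(y)\ge\max D_{B_j}-j\gamma^2. \tag{3.1}$$

**Lemma 3.1.** *If (3.1) holds and $\Delta_j(y)\le\gamma$, then $-\kappa_j^\circ(A^Ty/\|y\|)$ is a $\delta$-slope.*

*Proof.* Compare $y$ with $r$ in (3.1), and use (2.1):

$$\tfrac12\|y-r\|^2+j\gamma\Delta_j(r)\le j\gamma\Delta_j(y)+j\gamma^2\le2j\gamma^2 .$$

Thus $\Delta_j(r)\le2\gamma$ and $\|y-r\|\le2\gamma\sqrt j$. By (1.1) and (2.2), the error is at most

$$\frac{\Delta_j(r)+2j^{-1/2}\|y-r\|}{\|r\|}\le\frac{6\gamma}{\phi(1)}. \qquad ∎$$

The lemma tolerates a gap $j$ times larger than the square-root estimate would.

**3.2. Localization.** When Lemma 3.1 does not apply, the next subproblem can be restricted to a cap of $B$.

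**Lemma 3.2.** *Suppose that (3.1) holds and $\Delta:=\Delta_j(y)>\gamma$, so that $j\ge2$. Let $g=A^Ty$ and*

$$C=\{x\in B_{j/2}\mid s_1(g)-\langle g,x\rangle\le2j\gamma\Delta\}.$$

*(a) For every subspace $U$ containing $y$, $\operatorname{gap}(B_{j/2},U)=\operatorname{gap}(C,U)$.*

*(b) There are block-diagonal orthogonal projectors $P,P'$, computable from $g$, with equal ranks in each block and total rank less than $j$, such that all $x\in C$ satisfy*

$$\|x-PxP'\|_F\le2\sqrt{j\gamma},\qquad \|(I-P)x(I-P')\|_*\le2j\gamma, \tag{3.2}$$

*where $\|\cdot\|_*$ is the nuclear norm.*

*Proof.* (Part a) Let $x$ minimize $f_U$ over $B_{j/2}$. Since $y\in U$ and $B_j\subseteq B_{j/2}$,

$$D(y)+s_1(g)-\langle g,x\rangle\le f_U(x)\le\min_{B_j}f\le D(y)+j\gamma\Delta+j\gamma^2 .$$

Hence $x\in C$. The same argument with $U=\mathbb R^m$ applies to the minimizers of $f$. Restricting to $C$ therefore changes neither minimum.

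(Part b) Let $P$ and $P'$ project onto the left and right singular vectors of $g$ whose singular values exceed $s_1(g)-\Delta=\kappa_j^\circ(g)$. There are fewer than $j$ of them.

Write a blockwise singular value decomposition $x=\sum_lc_lu_lv_l^T$, where $c_l\ge0$ and $\sum_lc_l\le1$. In sign-constrained blocks take $u_l=v_l=1$. Put $a_l=\|(I-P)u_l\|$ and $a_l'=\|(I-P')v_l\|$. Splitting $g$ along the projectors and using the arithmetic-geometric mean inequality gives

$$u_l^Tgv_l\le s_1(g)-\tfrac12\Delta\,(a_l^2+a_l'^2).$$

Thus $\sum_lc_l(a_l^2+a_l'^2)\le4j\gamma$ for $x\in C$. For each dyad,

$$\|u_lv_l^T-Pu_lv_l^TP'\|_F^2\le a_l^2+a_l'^2,\qquad \|(I-P)u_lv_l^T(I-P')\|_*\le\tfrac12(a_l^2+a_l'^2).$$

The triangle and Cauchy–Schwarz inequalities now give (3.2). ∎

**3.3. The algorithm.** The two lemmas combine as follows.

> **Algorithm 1:** *Slope of the Pareto curve for a block gauge*
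>
> Set $j\leftarrow1/\gamma$, $C\leftarrow B_j$, and $U\leftarrow\operatorname{span}\{b\}$.
>
> 1. Use Theorem 2.1 to enlarge $U$ so that $\operatorname{gap}(C,U)\le j\gamma^2$.
> 2. Let $y$ maximize $D_{B_j}$ over $U$.
> 3. If $\Delta_j(y)\le\gamma$, return $-\kappa_j^\circ(A^Ty/\|y\|)$.
> 4. Replace $C$ by the set in Lemma 3.2, halve $j$, and go to step 1.

By Lemma 3.2(a), every $y$ computed in step 2 satisfies (3.1). Because $\Delta_1=0$, the algorithm stops after at most $1+\log_2(1/\gamma)$ iterations. Its output is a $\delta$-slope by Lemma 3.1. Apart from the initial product $A^Tb$, only step 1 uses the operator. We bound its cost in section 5.

## 4. Hard instances

**4.1. Hiding a singularity.** Let $\mathbb P_0$ be the law of a $d\times d$ matrix $G$ with independent standard normal entries. For $0<\nu<1$, let $\mathbb P_\nu$ have density proportional to $|\det G|^{-\nu}$ with respect to $\mathbb P_0$.

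Under $\mathbb P_0$, the triangular factor in the QR factorization of $G$ has independent entries. They are standard normal above the diagonal and have laws $\chi_d,\dots,\chi_1$ on it. Hence $\mathbb P_\nu$ is well defined, and it changes only the diagonal laws of this factor, to $\chi_{d-\nu},\dots,\chi_{1-\nu}$.

**Lemma 4.1.** *Let $d\ge60$. If a randomized test uses at most $d/60$ products with $G$ or $G^T$, then its acceptance probabilities under $\mathbb P_0$ and $\mathbb P_\nu$ differ by at most $1/10$.*

*Proof.* Fix the random choices of the test. We may assume that it makes exactly $k=\lfloor d/60\rfloor$ queries, all at unit vectors. Work first under $\mathbb P_0$.

Suppose that the first query is $Gv$. Complete $v$ and $Gv/\|Gv\|$ to orthonormal bases, using only those vectors. In these bases the matrix is

$$\begin{bmatrix}\|Gv\|&w^T\\0&G'\end{bmatrix},$$

where $\|Gv\|$ has law $\chi_d$, and $G'$ is standard Gaussian and independent of $(Gv,w)$. Reveal $w$ as well. Each later product can then be computed from the revealed data and one product of $G'$ or $G'^T$ with a unit vector. A query to $G^T$ is treated by transposition.

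After $k$ such reductions, the revealed data determine the outcome of the test. Moreover $|\det G|=Y|\det G^{(k)}|$, where $G^{(k)}$ is independent of the revealed data, and $Y$ is a product of independent revealed variables with laws $\chi_d,\dots,\chi_{d-k+1}$. The likelihood ratio of the revealed data under the two laws is therefore $\Lambda=Y^{-\nu}/\mathbb EY^{-\nu}$.

Jensen's inequality gives $\mathbb E\chi_i^{-2\nu}\le(i-2)^{-\nu}$ and $(\mathbb E\chi_i^{-\nu})^2\ge i^{-\nu}$. Thus

$$\mathbb E\Lambda^2\le\prod_{i=d-k+1}^d\frac i{i-2}=\frac{d(d-1)}{(d-k)(d-k-1)}\le\frac{30}{29}.$$

The total variation distance is at most $\frac12(\mathbb E\Lambda^2-1)^{1/2}<1/10$. ∎

We also need the standard bound $\mathbb P_0(\|G\|>3\sqrt d)\le e^{-d/2}$ [4, Theorem II.13]. Couple the two triangular factors so that they agree off the diagonal and each diagonal entry is smaller under $\mathbb P_\nu$. Their difference has norm at most that of the $\mathbb P_0$ factor. Hence, under either law,

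$$\|G\|\le6\sqrt d\quad\text{with probability at least }1-e^{-d/2}. \tag{4.1}$$

**4.2. Embedding in a face.** The next theorem converts a face of $B$ into a lower bound.

**Theorem 4.2.** *Let $\|u\|\le1$, $h=\kappa^\circ(u)$, and $\mathcal F=\{x\in B\mid u^Tx=h\}$. Suppose that $d\ge60$, and that a linear map $\Pi:\mathbb R^n\to\mathbb R^d$ with $\|\Pi\|\le1$ satisfies $\Pi\mathcal F\supseteq\varrho\mathbb B$ for some $\varrho>0$. There is an absolute constant $c>0$ such that more than $d/60$ products are needed to compute any of the following, with probability $2/3$ on all instances with $1\le\phi(1)\le2$:*

- *(a) $\phi(1)^2$ to within $c\varrho^2/d^2$;*
- *(b) $r$ to within $c\varrho/d$;*
- *(c) $\phi'(1)$ to within $ch\varrho/d$, provided that $h>0$.*

*Proof.* Let $e$ be the first coordinate vector of $\mathbb R^d$. Put $E=\operatorname{diag}(d^{-1/2},1,\dots,1)$ and $\alpha=\varrho/(240d)$. Define

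$$Ax=\begin{bmatrix}\frac12(u^Tx)\,e+\frac1{12\sqrt d}\,EG\,\Pi x\\0\end{bmatrix},\qquad b=\begin{bmatrix}(h/2+\alpha)\,e\\1\end{bmatrix}.$$

A product with $A$ or $A^T$ requires one product with $G$ or $G^T$. On the event (4.1), $\|A\|\le1$. Choose $x_0\in\mathcal F$ with $\Pi x_0=0$. Its residual is $(\alpha e;1)$, and $\varrho\le1$, so $1\le\phi(1)\le2$.

*Under $\mathbb P_0$.* The number $1/\|G^{-1}e\|$ is the distance from the first row of $G$ to the span of the others, and has law $\chi_1$. Hence $\|G^{-1}e\|\le20$ with probability at least $0.96$. In that event some $x\in\mathcal F$ satisfies $\Pi x=12\alpha d\,G^{-1}e$, and its residual is $(0;1)$. The curve is then constant for $\tau\ge1$. With probability at least $0.9$, the instance is therefore admissible and

$$r=(0;1),\qquad\phi(1)=1,\qquad\phi'(1)=0. \tag{4.2}$$

*Under $\mathbb P_\nu$.* Let $v$ be the unit normal to the first $d-1$ columns of $G$, with $v_1\ge0$. By rotational invariance, $v$ is uniform on a hemisphere. The density of $v_1$ is at most $\sqrt{2d/\pi}$, so $\sqrt d\,v_1\ge1/20$ with probability at least $0.96$. The quantity $\|G^Tv\|$ has law $\chi_{1-\nu}$. Choose $\nu$ so close to one that $\|G^Tv\|\le\alpha/42$ with probability at least $0.99$.

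Suppose that both events occur, and let $w=E^{-1}v$. Then $1\le\|w\|\le1+w_1\le21w_1$. Every $x\in B$ has $u^Tx\le h$ and $\|\Pi x\|\le1$, so

$$\frac{(w;0)^T(b-Ax)}{\|w\|}\ge\frac\alpha{21}-\|G^Tv\|\ge\frac\alpha{42}.$$

With probability at least $0.9$, the instance is therefore admissible and

$$\|r-(0;1)\|\ge\alpha/42,\qquad\phi(1)^2\ge1+(\alpha/42)^2. \tag{4.3}$$

If $h>0$, the point $(1+2\alpha/h)x_0$ shows that $\phi(1+2\alpha/h)=1$. Convexity of $\phi$ then gives

$$-\phi'(1)\ge\frac{\phi(1)-1}{2\alpha/h}\ge\frac{h\alpha}{6\cdot42^2}. \tag{4.4}$$

For small enough $c$, each estimate in (a)–(c) distinguishes (4.2) from (4.3)–(4.4). An algorithm using at most $d/60$ products would thus give a test that is correct with probability at least $0.9\cdot\frac23=0.6$ under each law. Its acceptance probabilities would differ by at least $0.2$, contrary to Lemma 4.1. ∎

On these instances a $\delta$-slope has absolute error at most $\delta$, so part (c) applies to it.

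## 5. The individual gauges

**5.1. General and nested norms.** Apply Theorem 2.1 with $C=B$, $F=\{0\}$, $R=1$, and $W=0$. After $O(1/\delta)$ rounds the gap is at most $\delta^2/8$. By (2.1), the maximizer $y$ of $D$ over $U$ satisfies $\|y-r\|\le\delta/2$. Since $\kappa^\circ$ is 1-Lipschitz, (2.2) shows that $-\kappa^\circ(A^Ty/\|y\|)$ is a $\delta$-slope. This proves Theorem 1.1(a).

For the norm in Theorem 1.2(a), take $u=(1;0)$, and let $\Pi$ select $d$ coordinates of $x_1$. Then $h=\varrho=1/\sqrt2$. Theorem 4.2(c) with $d=\lfloor c/(2\delta)\rfloor$ proves the claim. The square-root loss is thus unavoidable already for the nested norms of [2, section 6.2].

**5.2. Basis pursuit and bounded blocks.** Suppose that all blocks have at most $q$ rows and $q$ columns, and let $N$ be the full nuclear-norm ball. Consider the iteration of Algorithm 1 with parameter $j$, for which $\epsilon^2=j\gamma^2$. We can apply Theorem 2.1 in two ways.

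First, $C\subseteq N$, which gives $O((q/(j\gamma^2))^{1/3})$ rounds. For the first iteration this is $O(\sqrt{q/\gamma})$.

Second, in each later iteration, (3.2) holds with $2j$ in place of $j$. Thus $C\subseteq F+4j\gamma N$, where

$$F=\{x\mid(I-P)x(I-P')=0\},\qquad\dim F\le4jq .$$

This gives $O(jq+(jq)^{1/3})=O(jq)$ rounds.

Use the cheaper of the two. The bounds cross at $j=(q\gamma)^{-1/2}$, and their minimum decreases geometrically on both sides as $j$ runs through the powers of two. The total is $O(\sqrt{q/\gamma})$, which proves Theorem 1.1(b).

**5.3. Group sparsity and the nuclear norm.** Now suppose only that each block has shorter side at most $p$. The first iteration costs $O(\gamma^{-1/2})$ rounds, because $C\subseteq\mathbb B$ and $\epsilon^2=\gamma$. In each later iteration, (3.2) gives

$$C\subseteq\{PxP'\mid x\in B\}+R\,\mathbb B,\qquad R=2\sqrt{2j\gamma},$$

so that $R/\epsilon=O(\gamma^{-1/2})$.

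The matrices $PxP'$ form a space of square blocks of side at most $\min\{p,2j\}$, with total dimension at most $2jp$. In Theorem 2.1 we may take this space as $F$, or we may take its nuclear-norm ball as $N$ with $W=1$. The iteration therefore costs

$$O\Big(\gamma^{-1/2}+\min\Big\{jp,\ \Big(\frac{\min\{p,j\}}{j\gamma^2}\Big)^{1/3}\Big\}\Big)$$

rounds. The outer minimum is at most $\gamma^{-2/3}$. It is also at most $\sqrt{p/\gamma}$, by the inequality $\min\{a,a'\}\le a^{1/4}a'^{3/4}$. There are $O(\log(2/\delta))$ iterations, which proves Theorem 1.1(c).

**5.4. Faces of block gauges.** Suppose that the variable contains $2s$ submatrices $X_1^\pm,\dots,X_s^\pm$ of size $k\times k$, each inside a block, with no rows or columns in common. Let $u$ equal $I/\sqrt{2sk}$ on each submatrix and zero elsewhere. Then $\|u\|=1$ and $h=1/\sqrt{2sk}$. The face $\mathcal F$ contains every point supported on these submatrices for which they are positive semidefinite with total trace one.

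Let $\Pi x$ be the list of symmetric parts of $(X_i^+-X_i^-)/\sqrt2$. This is a contraction onto a space of dimension $d=sk(k+1)/2$.

Consider symmetric matrices $T_i$ with $\sum_i\|T_i\|_*\le1/\sqrt2$. Take $X_i^\pm$ to be the positive and negative parts of $\sqrt2\,T_i$, and add a common multiple of the identity to make the total trace one. This shows that $(T_i)\in\Pi\mathcal F$. Since $\sum_i\|T_i\|_*\le(sk\sum_i\|T_i\|_F^2)^{1/2}$, we may take $\varrho=1/\sqrt{2sk}$. Hence

$$\frac{h\varrho}d=\frac{k+1}{4d^2}.$$

Given $p$, set $k=\min\{p,\lfloor(c/(4\delta))^{1/3}\rfloor\}$. Choose the largest $s$ for which $d\le\sqrt{ck/(4\delta)}$. For small $\delta$ we have $s\ge1$, the dimension $d$ is at least half this bound, and $d\ge60$. Theorem 4.2(c) now shows that a $\delta$-slope needs $\Omega(\sqrt{k/\delta})$ products.

Placing the $2s=O(\delta^{-1/2})$ submatrices in separate blocks proves Theorem 1.2(b). When $k=\lfloor(c/(4\delta))^{1/3}\rfloor$, they fit along the diagonal of one block of side $2sk=O(\delta^{-1/3})$. This proves Theorem 1.2(c).

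**5.5. Values and residuals.** It remains to justify the outer columns of Table 1.1. A gap of $\delta/2$ determines $\phi(1)^2$ to within $\delta$, and a gap of $\delta^2/2$ determines $r$ to within $\delta$. The upper bounds follow from Theorem 2.1, with $q=W=1$ and $R=0$ for the 1-norm, and with $R=1$ and $W=0$ otherwise.

For the lower bounds, use Theorem 4.2(a,b) with $u=0$, so that $\mathcal F=B$. For the 1-norm, with or without sign constraints, the map of section 5.4 with $k=1$ gives $\varrho=1/\sqrt{2d}$. If a block has a row of length $d$, selecting that row gives $\varrho=1$. These two choices give all the remaining entries.

## 6. Future work

We have not determined whether the logarithm in Theorem 1.1(c) is necessary. It arises because many iterations of Algorithm 1 can have the same cost, whereas our hard instances use a single scale.

The lower bounds use general operators. The sampling operators of matrix completion and the repeated operator of the multiple-measurement problem may allow smaller counts.

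Finally, Algorithm 1 saves products by solving larger auxiliary problems, and we make no claim about its running time. Lemma 3.1 holds for any subproblem solver, so its test could also be tried within projected-gradient methods.
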